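# How Steep Must a Curve Be to Pass for a Kernel? Sharp Slope Thresholds for Paired RLVR Counts

Claude

*Autonomous unpublished manuscript*

## Abstract

Paired success counts indicate that reinforcement learning with verifiable rewards (RLVR) sends prompts with the same base success probability $p$ to different post-RL probabilities $q$. Its effect is then a Markov kernel $H(q\mid p)$, which no curve $q=T(p)$ describes. At a finite sampling depth $n$, however, a sufficiently erratic curve can produce exactly the same counts. Yang (2026) proved that the Lipschitz constant of such a curve is at least of order $\sqrt n$. We determine how steep it really has to be. For every kernel with conditional dispersion, the required slope grows at least linearly in $n$, with an explicit constant. For random log-odds tilts with tail exponent $\beta>1/2$ and fixed post-RL depth, a zigzag attains this bound, constant included.

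Stronger dispersion among the hardest prompts raises the order. The threshold is $n^{2-2\beta+o(1)}$ for tilts with $\beta\le1/2$, and $\Theta(n^2)$ for the Beta-Binomial kernel that Yang fits to data. Given $m$ prompts, with $m$ at least a suitable power of $n$, the role of the depth is played by an explicit degree $N\asymp\min\{\sqrt{n\log m},n\}$. The best honest lower confidence bound on the slope has order $N$ for tilts with $\beta>1/2$ and order $N^2$ for the Beta-Binomial kernel.

## 1 Introduction

Can success counts alone show that RLVR treats equally hard prompts differently? The question matters for the pass@$k$ crossover of Yue et al. (2025), in which a base model overtakes its RL-trained version at large sampling budgets. If post-RL success is a function $q=T(p)$ of base success, a crossover means that training harms all prompts at some difficulty levels. Yang (2026) gives a different account: training acts as a Markov kernel, and the late loss comes from dispersion among prompts of the same difficulty.

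Counts cannot separate these accounts without a regularity assumption. As Yang observes, when base difficulty is atomless, the purification theorem of Dvoretzky, Wald and Wolfowitz (1951) produces a measurable curve with the same count distribution as any given kernel. The case for a kernel therefore rests on showing that every such curve is implausibly steep. Yang's Theorem 4 supplies a lower bound of order $\sqrt n$ on its Lipschitz constant, where $n$ is the number of base generations per prompt. Purification supplies no upper bound, and we know of no later improvement on either side.

This paper asks for the slope of the *flattest* curve that passes for a given kernel. One might expect $\sqrt n$ to be right, because $n$ generations locate a prompt's difficulty to within $n^{-1/2}$. The true order is at least $n$ for every kernel with conditional dispersion, and the hard tail can raise it to $n^2$.

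**Summary of contributions.**

1. **A universal linear lower bound (§2).** Without assumptions on the kernel or the difficulty distribution, we prove a lower bound linear in $n$. Its constant is determined by the shortest intervals that can carry the conditional moments of the kernel (Theorem 1).

2. **Matching curves and a hard-tail transition (§3).** The constant is exact for log-odds tilt kernels with $\beta>1/2$, and the growth exponent changes at $\beta=1/2$ (Theorem 2). For the Beta-Binomial kernel the threshold has order $n^2$, also when both models are sampled to the same depth (Theorem 3).

3. **Optimal certification from finitely many prompts (§4).** We determine the order of the largest slope that an honest confidence bound can exclude. For tilts with $\beta>1/2$ and superpolynomially many prompts, we also determine the constant (Theorem 4).

## 2 Every Impersonating Curve Has Slope at Least Linear in the Depth

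Each prompt has latent success probabilities $(P,Q)$ with joint law $\mu$ on $[0,1]^2$. Write $F$ for the law of $P$ and $H(\cdot\mid p)$ for the conditional law of $Q$. Given $(P,Q)$, we observe independent counts $c\sim\mathrm{Bin}(n,P)$ and $d\sim\mathrm{Bin}(s,Q)$. The post-RL depth $s$ is Yang's $n'$. Let $L_\mu$ be the probability mass function of $(c,d)$.

A *curve law of slope $\Lambda$* is a probability law on the graph of a $\Lambda$-Lipschitz function $T:[0,1]\to[0,1]$. Its difficulty distribution is unrestricted, as in Yang's theorem. The *slope threshold* of $\mu$ is

$$
\Lambda^\star(n,s)=\inf\{\Lambda:\ L_\nu=L_\mu\ \text{ for some curve law }\nu\text{ of slope }\Lambda\}.
$$

Let $\mathcal P_{n,s}$ be the polynomials of degree at most $n$ in $p$ and at most $s$ in $q$. The binomial probabilities span this space, so $L_\nu=L_\mu$ exactly when $\nu$ and $\mu$ have the same integrals on it. In particular, $\Lambda^\star$ is nondecreasing in both depths. In this notation, Yang's bound reads

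$$
\Lambda^\star(n,s)\ \ge\ \sqrt n\,\left(\frac{\mathbb E[\operatorname{Var}(Q\mid c)]}{\mathbb E[P(1-P)]}\right)^{1/2}\qquad(n,s\ge2).\tag{1}
$$

The sharp bound uses a different measure of dispersion. The *moment width* $w_s(p)$ is the length of the shortest subinterval of $[0,1]$ that carries a law with the same first $s$ moments as $H(\cdot\mid p)$. For example, let $\bar q$ and $\sigma$ be the conditional mean and standard deviation, and put $e=\min\{\bar q,1-\bar q\}$. Then $w_2=2\sigma$ if $\sigma\le e$, and $w_2=e+\sigma^2/e$ otherwise. Define

$$
W_s=\operatorname*{ess\,sup}_{p\sim F}\ \frac{w_s(p)}{\pi\sqrt{p(1-p)}}\ \in[0,\infty],\tag{2}
$$

with $0/0=0$ and $x/0=\infty$ for $x>0$.

**Theorem 1 (Universal linear lower bound).** *Let $\mu$ be any law on $[0,1]^2$ and let $s\ge2$.*

*(i) The residual variance $V_n=\min_{\deg h\le n/2}\mathbb E[(Q-h(P))^2]$ is determined by $L_\mu$, and for every $n$,*

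$$
\Lambda^\star(n,s)\ \ge\ \frac{2(n+1)}{\pi}\sqrt{V_n}\ \ge\ \frac{2(n+1)}{\pi}\sqrt{\mathbb E[\operatorname{Var}(Q\mid P)]}.
$$

*(ii) For fixed $s$, $\ \liminf_{n\to\infty}\Lambda^\star(n,s)/n\ge W_s$.*

Since $w_s\ge2\sigma$, part (ii) asymptotically replaces the factor $\sqrt n$ in (1) by $2n/\pi$ or more. For a sense of scale, Yang estimates a conditional standard deviation of $0.158$ for the ProRL checkpoint at $n=128$ and reports a slope bound of $5.92$. By part (i), a population with that dispersion has $\Lambda^\star>12.9$. This is a population statement, and Section 4 treats sampling error.

Why is $\sqrt n$ not the limit? The proof of (1) estimates each prompt's difficulty separately. Across prompts, the counts determine the mean of every polynomial of degree $n$ in $P$, and such polynomials track a $\Lambda$-Lipschitz curve to within $O(\Lambda/n)$. The curve has to hide all of the kernel's dispersion inside that error. Part (ii) makes this comparison exact at each difficulty level (Appendix A.2).

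## 3 The Hard Tail Decides Between $n$ and $n^2$

In this section, $F$ has power-law tails. Its density is

$$
f(p)=p^{a-1}(1-p)^{b-1}f_0(p),\qquad a,b>0,\quad 0<f_0\in C^\infty[0,1].\tag{3}
$$

### 3.1 Tilt Kernels Attain the Universal Constant

Yang's identity for KL-regularized training writes the post-RL log-odds as a multiple of the base log-odds plus a prompt-specific shift. Accordingly, call $\mu$ a *tilt law with exponent $\beta>0$* if (3) holds and

$$
\operatorname{logit}Q=\beta\operatorname{logit}P+\gamma(P)+\varsigma(P)Z.\tag{4}
$$

Here $\gamma,\varsigma\in C^\infty[0,1]$ and $\varsigma>0$. The variable $Z$ is independent of $P$, has infinite support, and satisfies $\mathbb E e^{x|Z|}<\infty$ for every $x$. Gaussian shifts are included.

**Theorem 2 (Sharp threshold for tilt kernels).** *Let $\mu$ be a tilt law and fix $s\ge2$.*

*(i) If $\beta>1/2$, then $0<W_s<\infty$ and*

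$$
\lim_{n\to\infty}\frac{\Lambda^\star(n,s)}{n}=W_s.
$$

*(ii) If $0<\beta\le1/2$, then $\Lambda^\star(n,s)=n^{2-2\beta+o(1)}$.*

The curve in part (i) is a zigzag in the variable $\theta=2\arcsin\sqrt p$. Each leg spans about $\pi/n$ in $\theta$, hence $\pi\sqrt{p(1-p)}/n$ in $p$, and must climb at least $w_s(p)$. The ratio of rise to run is the quantity in (2), multiplied by $n$. The main work is to place nonnegative weights on this zigzag that reproduce the count law exactly (Appendix A.4).

The same picture explains the transition. Near zero, $w_s(p)$ has order $p^\beta$, and the first leg lies at $p\asymp n^{-2}$. That leg has slope of order $n^{2-2\beta}$, which dominates when $\beta<1/2$.

### 3.2 The Beta-Binomial Kernel Requires Slope of Order $n^2$

Yang's parametric fits use a different kernel. Let $\operatorname{logit}t(p)=\beta\operatorname{logit}p+\gamma$ with $\beta>0$ and $\gamma\in\mathbb R$, and fix $\phi>0$, $\pi_0\in[0,1)$ and $G\ge1$. Given $P=p$, set $Q=0$ with probability $\pi_0(1-p)^G$. Otherwise draw

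$$
Q\sim\mathrm{Beta}\big(\phi\,t(p),\ \phi\,(1-t(p))\big).\tag{5}
$$

When (3) also holds, we call $\mu$ a *Beta-kernel law*.

**Theorem 3 (Quadratic threshold).** *For every Beta-kernel law there is a constant $C$ such that, for all large $n$ and all $2\le s\le n^2$,*

$$
C^{-1}n^2\le\Lambda^\star(n,s)\le Cn^2.
$$

The upper bound is attained by a rescaled Chebyshev polynomial of degree $O(n)$.

Both (4) and (5) have conditional mean of order $p^\beta$ near zero. Under a tilt, the low-order moments of a very hard prompt's post-RL success probability all live on the scale $p^\beta$. Under the Beta kernel, they come from rare jumps to a success probability of order one. A curve must then make a climb of order one within a difficulty window of length about $n^{-2}$.

## 4 What Finitely Many Prompts Can Certify

Now observe $m$ independent count pairs, with empirical mass function $\hat L$, and fix $\alpha\in(0,1)$. A statistic $\tilde\Lambda$ is an *honest bound* if $\Pr_\nu(\tilde\Lambda>\Lambda)\le\alpha$ for every $\Lambda$ and every curve law $\nu$ of slope $\Lambda$. It certifies that no curve flatter than $\tilde\Lambda$ generated the data. Consider

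$$
\hat\Lambda=\inf\Big\{\Lambda:\ \|L_\nu-\hat L\|_2^2\le\frac1{\alpha m}\ \text{ for some curve law }\nu\text{ of slope }\Lambda\Big\}.\tag{6}
$$

Because $\mathbb E_\nu\|\hat L-L_\nu\|_2^2\le1/m$, this bound is honest for all $m,n,s$.

Binomial sampling attenuates the degree-$k$ Legendre component of a distribution by a factor $\lambda_k$. The *resolved degree* $N$ is the last degree at which this factor stays above the noise level $m^{-1/2}$:

$$
\lambda_k^2=\prod_{i=1}^k\frac{n+1-i}{n+1+i},\qquad N=\max\{k\le n:\ m\lambda_k^2\ge1\}.\tag{7}
$$

As $m,n\to\infty$, we have $N\asymp\min\{\sqrt{n\log m},n\}$. More precisely, $N\sim\sqrt{n\log m}$ if $\log m=o(n)$, and $N=n$ if $m\ge4^n$.

**Theorem 4 (Optimal honest slope bounds).** *Let $n\to\infty$, with $m$ depending on $n$. In (i) and (ii), fix $s\ge2$ and assume $\log m/\log n\to\infty$.*

*(i) For every law $\mu$ and every $w_-<W_s$, $\ \Pr_\mu(\hat\Lambda\ge w_-N)\to1$.*

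*(ii) For a tilt law with $\beta>1/2$ and every $w_+>W_s$, every honest bound satisfies*

$$
\limsup\Pr_\mu(\tilde\Lambda>w_+N)\le\alpha.
$$

*For these laws, the weaker condition $m\ge n^{1+\delta}$, with $\delta>0$ fixed, gives the conclusions of (i) and (ii) for some constants $0<w_-<w_+<\infty$.*

*(iii) For a Beta-kernel law there is a constant $C$ such that, if $2\le s\le n$ and $m\ge n^{C}$, then $\Pr_\mu(\hat\Lambda\ge N^2/C)\to1$, while every honest bound satisfies $\limsup\Pr_\mu(\tilde\Lambda>CN^2)\le\alpha$.*

When $\log m=o(n)$, the certifiable slope is thus of order $\sqrt{n\log m}$ for these tilts and $n\log m$ for the Beta kernel. The right side of (1) stays of order $\sqrt n$ however many prompts are available.

## 5 Related Work

**Curves and kernels in RLVR.** Zhou (2026) models post-RL success by a deterministic threshold rule, and Liu (2026) derives prompt-level differences from tilting shared strategies. The closest work is Yang (2026). It introduced the comparison studied here, the purification argument, the bound (1), the log-odds identity behind (4), and the use of (5). Singh and Singh (2026) use moment spaces and Gauss quadrature to describe what one model's counts identify about pass@$k$.

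**Binomial mixtures.** Functional relations between latent binomial scores go back at least to Lord (1965). For estimating a univariate mixing law in Wasserstein distance, Tian, Kong and Valiant (2017) obtained the rate $1/n$. Vinayak et al. (2019) obtained $1/\sqrt{n\log m}$ in an intermediate regime. These two resolution scales, and the use of polynomial approximation to beat $n^{-1/2}$, come from that work. The moment-width constant, the matching curves and the hard-tail exponents are the additions made here. The bound (6) minimizes a functional over a confidence neighborhood, following Donoho (1988). Ignatiadis and Wager (2022) develop that approach for mixtures.

**Quadrature on curves.** An impersonating curve law is a positive quadrature rule supported on a graph. Oscillating curves underlie the Padua points (Bos et al., 2006). Ehler and Gröchenig (2023) and Kunis (2026) bound the length and covering radius of curves that integrate polynomials against a uniform measure. Their covering radius of order $1/n$ is the analogue of our linear order. Our target measures are nonuniform and degenerate at the corners, and the cost is the maximal slope. Obtaining positive weights by separation is standard (Mhaskar, Narcowich and Ward, 2001).

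## 6 Conclusion

Attributing a crossover to conditional dispersion requires excluding sufficiently steep curves by assumption. Our results say how steep.

1. The threshold is at least linear in the depth whenever dispersion is present, so the assumption needed is much weaker than (1) suggests.
2. For tilt kernels with $\beta>1/2$ it is $(W_s+o(1))n$. Dispersion in the hard tail can raise it to order $n^2$.
3. Once there are enough prompts, adding more improves the certifiable slope only logarithmically, while depth improves it polynomially. Yang recommends more prompts for detecting a crossover. For excluding steep curves as its explanation, depth is the more effective resource.

**Limitations.** The upper bounds for tilt laws keep the post-RL depth fixed, although the lower bounds apply at all larger depths. When $m$ is polynomial in $n$, we obtain orders but not constants. We give no efficient algorithm for (6) and have not reanalyzed the released counts. At $m=1060$ and $n=128$, the resolved degree is only $29$, so Theorem 4 should not be read as a numerical prediction for that design.

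## Appendix A. Proofs

### A.1 Notation and Classical Tools

Throughout, $p=\sin^2(\theta/2)$ with $\theta\in[0,\pi]$. Thus $dp=\sqrt{p(1-p)}\,d\theta$, and polynomials of degree $k$ in $p$ are cosine polynomials of degree $k$ in $\theta$. We write $\|\cdot\|$ for the supremum norm. Constants, including those in $\lesssim$ and $\asymp$, depend only on $\mu$ and on parameters held fixed. Set

$$
\Delta_k(\nu)=\sup\Big\{\Big|\int g(p)\,q^l\,d(\nu-\mu)\Big|:\ \deg g\le k,\ \|g\|\le1,\ 0\le l\le s\Big\}.
$$

We use the standard inequalities of Jackson, Bernstein and Markov (DeVore and Lorentz, 1993) and the following four results.

**Approximation of Lipschitz functions.** Let $T$ be $\Lambda$-Lipschitz on $[0,1]$. Each of the following bounds holds on $[0,1]$ for some polynomial $h$ of degree at most $k$, where $C$ is absolute and $k\ge2$ in the last two:

$$
|T-h|\le\frac{\pi\Lambda}{4(k+1)},\tag{8}
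$$

$$
|T-h|\le\frac{\pi\Lambda}{2k}\sqrt{p(1-p)}+\frac{C\Lambda\log k}{k^2},\tag{9}
$$

$$
|T-h|\le C\Lambda\Big(\frac{\sqrt{p(1-p)}}{k}+\frac1{k^2}\Big).\tag{10}
$$

The first is the Favard–Akhiezer–Krein theorem applied in $\theta$, and the third is Timan's theorem (DeVore and Lorentz, 1993, Chapters 7–8). The second is due to Nikolskii (1946).

**The Hausdorff moment criterion** (Krein and Nudelman, 1977, Chapter III). Given $x_0=1,x_1,\dots,x_{2r+1}$, form the matrices $M_0=(x_{i+j})$ and $M_1=(x_{i+j+1})$, with $0\le i,j\le r$. These numbers are the moments of a law on $[A,B]$ if and only if

$$
AM_0\preceq M_1\preceq BM_0.\tag{11}
$$

We always take $r=\lfloor s/2\rfloor$, so that $2r\le s\le2r+1$.

**The weighted Bernstein inequality** (Mastroianni and Totik, 2000). Let $\rho(\theta)=|\sin(\theta/2)|^x|\cos(\theta/2)|^y$ with $x,y>-1$, which we call a Jacobi weight. Every trigonometric polynomial $g$ of degree at most $k$ satisfies

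$$
\int_{-\pi}^{\pi}|g'|\rho\le C_\rho\,k\int_{-\pi}^{\pi}|g|\rho.\tag{12}
$$

**The spectrum of binomial sampling** (Derriennic, 1981). Let $b_j(p)=\binom njp^j(1-p)^{n-j}$, and let $\ell_k$ be the orthonormal Legendre polynomials on $[0,1]$, so that $\|\ell_k\|^2=2k+1$. Then

$$
(n+1)\sum_{j=0}^nb_j(p)b_j(p')=\sum_{k=0}^n\lambda_k^2\,\ell_k(p)\ell_k(p').\tag{13}
$$

**Separation.** Both constructions use the following observation. For continuous $T$, the laws on its graph induce a compact convex set of functionals on $\mathcal P_{n,s}$. If $\mu$ lies outside this set, a separating hyperplane gives a polynomial that is nonnegative on the graph and has negative $\mu$-integral. Hence the graph carries a law with count law $L_\mu$ provided that

$$
\int\Phi\,d\mu\ge0\quad\text{for every }\Phi\in\mathcal P_{n,s}\text{ that is nonnegative on the graph of }T.\tag{14}
$$

### A.2 Proof of Theorem 1 (Universal Linear Lower Bound)

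If $\deg h\le n/2$, then $(q-h(p))^2\in\mathcal P_{n,2}$, so $L_\mu$ determines $V_n$. Suppose a curve law of slope $\Lambda$ has count law $L_\mu$. Computing $V_n$ under that law and using (8) with $k=\lfloor n/2\rfloor$ gives $\sqrt{V_n}\le\pi\Lambda/(2(n+1))$. Computing it under $\mu$ gives $V_n\ge\mathbb E[\operatorname{Var}(Q\mid P)]$. This proves (i).

Part (ii) is the case $\Delta_k=0$ of the next lemma.

**Lemma 1.** *Fix $s\ge2$. Along a sequence $k\to\infty$, let $\nu_k$ be curve laws of slopes $\Lambda_k$ with $\Delta_k(\nu_k)\to0$. Then $\liminf\Lambda_k/k\ge W_s$.*

*Proof.* We may pass to a subsequence on which $\Lambda_k/k\to\Lambda_\infty<\infty$. Let $T_k$ be the curves, and put $e(p)=\frac\pi2\Lambda_\infty\sqrt{p(1-p)}$. By (9), there are polynomials $h_k$ of degree at most $k-\lceil\sqrt k\rceil$ such that $|T_k-h_k|\le e+o(1)$ uniformly. In particular, the $h_k$ are uniformly bounded.

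Along a further subsequence, $h_k\to h$ weak-$*$ in $L^\infty(F)$ and $\nu_k\to\nu$ weakly. The laws $\nu$ and $\mu$ agree on $p^jq^l$ for all $j$ and all $l\le s$. Therefore $\nu$ has first marginal $F$, and its kernel $\tilde H(\cdot\mid p)$ has the same first $s$ moments as $H(\cdot\mid p)$ for $F$-almost every $p$.

Fix a polynomial $\omega(p)\ge0$ on $[0,1]$ and a polynomial $\psi(q)$ of degree at most $r$. For large $k$, the polynomial $\omega h_k$ has degree at most $k$ and bounded norm. Since $\deg\psi^2\le s$,

$$
\int\omega\psi^2h_k\,d\nu_k=\int\omega\psi^2h_k\,d\mu+o(1)\ \longrightarrow\ \int\omega\psi^2h\,d\mu=\int\omega\psi^2h\,d\nu .
$$

On the support of $\nu_k$ we have $|q-h_k|\le e+o(1)$. Passing to the limit gives

$$
\Big|\int\omega\psi^2\,(q-h)\,d\nu\Big|\le\int\omega\psi^2e\,d\nu .
$$

By uniform approximation, this holds for every continuous $\omega\ge0$. Hence, for $F$-almost every $p$,

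$$
\Big|\int\psi(q)^2\,(q-h(p))\,\tilde H(dq\mid p)\Big|\le e(p)\int\psi(q)^2\,\tilde H(dq\mid p).
$$

One null set serves for all $\psi$ with rational coefficients, and then for all $\psi$ by continuity.

The moment matrices of $\tilde H(\cdot\mid p)$ thus satisfy $(h-e)M_0\preceq M_1\preceq(h+e)M_0$. They also satisfy $0\preceq M_1\preceq M_0$. By (11), some law on $[h-e,h+e]\cap[0,1]$ has the same first $2r+1\ge s$ moments. Consequently $w_s(p)\le2e(p)=\pi\Lambda_\infty\sqrt{p(1-p)}$ almost everywhere, which says that $W_s\le\Lambda_\infty$. ∎

### A.3 A Lower Bound from the Hard Tail

**Lemma 2.** *Let $s\ge2$ and $0\le\zeta\le\beta$. Suppose that near zero $F$ has density $f(p)\asymp p^{a-1}$, and that there*

$$
\bar q(p):=\mathbb E[Q\mid P=p]\lesssim p^\beta,\qquad\operatorname{Var}(Q\mid P=p)\gtrsim p^{\beta+\zeta}.
$$

*For all large $k$, every curve law $\nu$ of slope $\Lambda$ with $\Delta_k(\nu)\le k^{-2a-4\beta-1}$ satisfies $\Lambda\gtrsim k^{2-2\zeta}$. The constants do not depend on $s$.*

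*Proof.* Fix an integer $R>a+2\beta+2$. Put $\delta=k^{-2}$, $j=\lfloor k/(4R)\rfloor$ and

$$
\omega(p)=\Big(\frac{\sin(j\theta/2)}{j\sin(\theta/2)}\Big)^{2R}.
$$

This polynomial has degree at most $k/4$. It satisfies $\omega\lesssim\min\{1,(\delta/p)^R\}$, and $\omega\gtrsim1$ on $[0,\delta]$. Writing $\langle X\rangle=\mathbb E_\mu[\omega X]/\mathbb E_\mu\omega$, we obtain

$$
\mathbb E_\mu\omega\asymp\delta^a,\qquad\langle P^x\rangle\lesssim\delta^x\quad(0\le x\le2\beta+2),\qquad\langle\operatorname{Var}(Q\mid P)\rangle\gtrsim\delta^{\beta+\zeta}.
$$

Let $\varepsilon=\Lambda\delta$. We may assume $\varepsilon\le1$, since otherwise $\Lambda>k^2$. By (10), some $h$ of degree at most $k/4$ satisfies $|T-h|\le C\varepsilon y$, where $y=1+p/\delta$. On the graph of $T$,

$$
\omega\,(q-h)^2\le C^2\varepsilon^2\omega y^2,\qquad\omega\,q(q-h)\le C\varepsilon\,\omega yq .
$$

All four expressions lie in $\mathcal P_{k,2}$. Their coefficients as polynomials in $q$ are uniformly bounded, because $|h|\lesssim y$ and $\omega y^2\lesssim1$. We may therefore integrate against $\nu$ and replace $\nu$ by $\mu$ at a cost of $O(\Delta_k(\nu))=o(\delta^{a+2\beta})$. This gives

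$$
\langle(Q-h)^2\rangle\le C\varepsilon^2+o(\delta^{2\beta}),\qquad\langle Q(Q-h)\rangle\le C\varepsilon\delta^\beta+o(\delta^{2\beta}).
$$

The residual $Q-\bar q(P)$ is orthogonal to functions of $P$, and $\langle\bar q^2\rangle\lesssim\delta^{2\beta}$. By Cauchy–Schwarz,

$$
\delta^{\beta+\zeta}\lesssim\langle\operatorname{Var}(Q\mid P)\rangle=\langle Q(Q-h)\rangle-\langle\bar q\,(Q-h)\rangle\le C\varepsilon\delta^\beta+o(\delta^{2\beta}).
$$

Since $\zeta\le\beta$, it follows that $\varepsilon\gtrsim\delta^\zeta$. ∎

### A.4 Proof of Theorem 2 (Sharp Threshold for Tilt Kernels)

**Tail behavior and lower bounds.** Call a smooth function $u$ on $(0,1)$ *tame* if it has limits at both endpoints and $|u^{(k)}(p)|\le C_k\{p(1-p)\}^{-k}$ for every $k\ge0$. Sums and products of tame functions are tame. So is any function of them that is smooth near their closed range. With $\bar\theta=\min\{\theta,\pi-\theta\}$, tame functions satisfy $|\partial_\theta^ku|\le C_k'\bar\theta^{-k}$.

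Given $P=p$, put $\xi=\gamma(p)+\varsigma(p)Z$. Then

$$
\frac{Q}{p^\beta}=\frac{e^\xi}{(1-p)^\beta+e^\xi p^\beta}.
$$

On $(0,1/2]$, the $k$th derivative of this expression in $p$ is bounded by $C_kp^{-k}e^{C_k|Z|}$. The conditional moments of $Q/p^\beta$ are therefore tame near zero. They converge to those of $e^{\gamma(0)+\varsigma(0)Z}$, a positive variable with infinite support. The same reasoning applies to $(1-Q)/(1-p)^\beta$ near one.

In particular, Lemma 2 applies with $\zeta=\beta$ and proves the lower bound in (ii). Theorem 1 proves the lower bound in (i). For the upper bounds, fix small $\epsilon,\eta>0$.

**Step 1: a smooth envelope.** Call a pair $0\le A\le B\le1$ *feasible at $p$* if the first $s$ moments of $H(\cdot\mid p)$ satisfy (11), for some choice of $x_{2r+1}$ when $s$ is even. Call it *strictly feasible* if both inequalities can be made strict.

The matrix $M_0$ involves only the given moments, so (11) is linear in $(A,B,x_{2r+1})$. A convex combination of feasible pairs is therefore feasible. It is strictly feasible if it gives positive weight to a strictly feasible pair. A fixed pair that is strictly feasible at $p$ remains so nearby. The pair $(0,1)$ is strictly feasible at every $p\in(0,1)$, because the conditional law has infinite support.

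For a large constant $\varkappa$, the limiting moments of $Q/p^\beta$ satisfy $0\prec M_1\prec\varkappa M_0$. Hence $(0,\varkappa p^\beta)$ is strictly feasible for small $p$. After enlarging $\varkappa$ if necessary, $(1-\varkappa(1-p)^\beta,1)$ is strictly feasible near one.

Suppose $\beta>1/2$. These endpoint pairs show that $W_s<\infty$, and positive conditional variance shows that $W_s>0$. By weak compactness, $w_s$ is lower semicontinuous. Thus $w_s(p)\le\pi W_s\sqrt{p(1-p)}$ at every interior $p$. Mixing a shortest feasible pair with a small multiple of $(0,1)$ gives a strictly feasible pair such that

$$
B-A<(1+\epsilon)\,\pi W_s\sqrt{p(1-p)}.\tag{15}
$$

Both properties persist on a neighborhood of $p$. The endpoint pairs also satisfy (15) near their endpoints.

A finite smooth partition of unity now produces smooth functions $A(p)<B(p)$ on $(0,1)$. They are strictly feasible everywhere, satisfy (15), and equal the endpoint pairs near $0$ and $1$. For $\beta\le1/2$, we make the same construction without requiring (15).

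**Step 2: reduction to finitely many curves.** Let $\mathcal M\subset\mathbb R^s$ be the set of vectors of the first $s$ moments of laws on $[0,1]$. The corresponding vector of conditional moments of $(Q-A)/(B-A)$ is tame. By strict feasibility, which includes the endpoint limits after rescaling, its closed range is a compact subset of the interior of $\mathcal M$.

For a large fixed $J$, this set lies in the interior of the convex hull of the points $(u_j,\dots,u_j^s)$, where $u_j=j/J$ and $1\le j<J$. In particular, $J-1\ge s+1$. Represent the moment vector by probabilities $v_j\propto\exp(\sum_{l=1}^s z_lu_j^l)$. The mean map of this exponential family is a diffeomorphism onto the interior of the hull. The weights $v_j(p)$ are therefore tame and bounded away from zero.

Without changing any count law of post-RL depth $s$, we may now replace $\mu$ by the law carried by the curves

$$
q_j=A+u_j(B-A),\qquad\text{with densities }\ \rho_j(\theta)=v_j(p)f(p)\sqrt{p(1-p)}\ \text{ in }\theta.
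$$

Each $\rho_j$ equals $p^{a-1/2}(1-p)^{b-1/2}$ times a tame function bounded away from zero.

**Step 3: the zigzag and its slope.** Let $\tau(x)=\operatorname{dist}(x,2\pi\mathbb Z)/\pi$ be the triangular wave. Let $\Omega_2$ be the least odd integer that is at least $(1+\epsilon)n$. Choose $\Omega_1$ so that $\Omega_1/\Omega_2$ is the least integer that is at least $n^{2\eta}$ and congruent to $1$ modulo $2J$. Set

$$
\vartheta_0=n^{-1-\eta},\qquad\vartheta_1=n^{-1/2},
$$

and let $\vartheta_*$ be the least multiple of $\pi/\Omega_2$ that is at least $2\vartheta_1$. Define

$$
T=A+(B-A)\,\tau\big(\Omega(\theta)\,\theta\big),\qquad\Omega(\theta)=\begin{cases}\Omega_1,&\bar\theta\le\vartheta_*,\\ \Omega_2,&\bar\theta>\vartheta_*.\end{cases}
$$

The function $T$ is continuous because $\Omega_1/\Omega_2$ is odd.

The node set $X_j(\Omega)=\{\theta\in(0,\pi):\tau(\Omega\theta)=u_j\}$ has one point in each of the $\Omega$ consecutive cells of length $\pi/\Omega$. All its points satisfy $\bar\theta\ge\pi/(J\Omega)$. The congruence gives $X_j(\Omega_2)\subset X_j(\Omega_1)$. Hence

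$$
T=q_j\quad\text{on }X_j(\Omega_2)\ \text{ and on }X_j(\Omega_1)\cap\{\bar\theta\le2\vartheta_1\}.\tag{16}
$$

Near zero, $T=\varkappa p^\beta\tau(\Omega\theta)$ and $\tau(\Omega\theta)\le\Omega\sqrt p$. Since both frequencies are odd, the symmetric statement holds for $1-T$ near one. It follows that

$$
|dT/dp|\lesssim\Omega(\theta)\,\{p(1-p)\}^{\beta-1/2}.\tag{17}
$$

If $\beta>1/2$, take $2\eta<\beta-1/2$. On $\bar\theta\le\vartheta_*$, the bound (17) is $o(n)$. Elsewhere, (15) gives

$$
|dT/dp|\le\max\{|A'|,|B'|\}+\frac{(B-A)\,\Omega_2}{\pi\sqrt{p(1-p)}}\le O(\sqrt n)+(1+\epsilon)^2W_s\,n .
$$

If $\beta\le1/2$, make $T$ constant on each of the two end intervals $\bar\theta\le\pi/(J\Omega_1)$, keeping it continuous. This preserves (16), and (17) bounds the slope by $C\Omega_1^{2-2\beta}\lesssim n^{(1+2\eta)(2-2\beta)}$.

As $\epsilon$ and $\eta$ are arbitrarily small, it remains to verify (14) for large $n$. Let $\Phi=\sum_{l\le s}g_l(p)q^l\in\mathcal P_{n,s}$ be nonnegative on the graph, normalized by $\max_l\|g_l\|=1$. All estimates below are uniform in $\Phi$.

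Take a smooth nonincreasing $\chi$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Put

$$
\chi_0=\chi(\bar\theta/\vartheta_0),\qquad\chi_1=\chi(\bar\theta/\vartheta_1)-\chi_0,\qquad\chi_2=1-\chi_0-\chi_1 .
$$

These functions are nonnegative. With $\Psi_{ij}=\Phi(p,q_j)\chi_i\rho_j$, we have $\int\Phi\,d\mu=\sum_{i,j}\int_0^\pi\Psi_{ij}\,d\theta$.

**Step 4: a positive margin away from the endpoints.** Every real cosine polynomial $g$ of degree less than $\Omega$ satisfies

$$
\int_0^\pi g\,d\theta=\frac\pi\Omega\sum_{X_j(\Omega)}g,\qquad\|g\|\lesssim\Omega\max_{X_j(\Omega)}|g|.\tag{18}
$$

Indeed, $X_j(\Omega)$ arises by reflecting the equispaced points $\theta_k=(\pi u_j+2\pi k)/\Omega$ of the circle into $(0,\pi)$. The Fourier coefficients $\hat g_l=\hat g_{-l}$ are real, and

$$
\frac1\Omega\sum_{k=0}^{\Omega-1}g(\theta_k)e^{-\mathrm il\theta_k}=\hat g_l+e^{-\mathrm i\pi u_j}\hat g_{\Omega-l}\qquad(0\le l<\Omega).
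$$

The case $l=0$ is the quadrature formula and bounds $\hat g_0$. Taking imaginary parts bounds every other coefficient by $\max_{X_j(\Omega)}|g|/\sin(\pi/J)$. This proves (18).

Let $i\in\{1,2\}$. The function $q_j^l\chi_i\rho_j$ vanishes for $\bar\theta\le\vartheta_{i-1}$. It extends to a smooth even periodic function whose $k$th derivative is bounded by $C_k\vartheta_{i-1}^{-k-1}$. Moreover,

$$
\vartheta_0(\Omega_1-n)\gtrsim n^\eta,\qquad\vartheta_1(\Omega_2-n)\gtrsim\sqrt n .
$$

By Jackson's inequality, this function is within $O(n^{-\infty})$ of a cosine polynomial of degree less than $\Omega_i-n$. Here $O(n^{-\infty})$ means $O(n^{-D})$ for every fixed $D$. Thus $\Psi_{ij}$ is within $O(n^{-\infty})$ of a cosine polynomial of degree less than $\Omega_i$. By (16), $\Psi_{ij}\ge0$ on $X_j(\Omega_i)$. The two parts of (18) give

$$
\int_0^\pi\Psi_{ij}\ \ge\ \frac\pi{\Omega_i}\max_{X_j(\Omega_i)}\Psi_{ij}-O(n^{-\infty})\ \ge\ \frac{\|\Psi_{ij}\|}{C\Omega_i^2}-O(n^{-\infty}).\tag{19}
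$$

At least one of these norms exceeds a fixed negative power of $n$. By Bernstein's inequality, there is a point with $\bar\theta\ge2\vartheta_0$ at which $\max_l|g_l|\ge1-2n\vartheta_0\ge1/2$. At that point, $\chi_1+\chi_2=1$ and $\rho_j\gtrsim\vartheta_0^{2a+2b}$. The values $q_j$ number at least $s+1$, and their gaps are at least of order $\vartheta_0^{2\beta}$. Lagrange interpolation in $q$ then gives $\max_j|\Phi(p,q_j)|\gtrsim\vartheta_0^{2\beta s}$.

Summing (19), we find a constant $D_0$ such that, for large $n$,

$$
\sum_{i=1}^2\sum_j\int_0^\pi\Psi_{ij}\ \ge\ n^{-D_0}.\tag{20}
$$

**Step 5: the endpoints cost less than the margin.** Fix an integer $K$ with $2\eta K>D_0$. We treat the left endpoint, and the right one is symmetric. Let $\mu_0$ be the restriction of $\chi_0\mu$ to $\theta\le2\vartheta_0$. Let $\nu_0$ place mass $\pi\chi_0\rho_j/\Omega_1$ at $(p,q_j)$, for each $j$ and each node of $X_j(\Omega_1)$ in that interval. By (16), $\nu_0$ is supported on the graph of $T$.

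Use the coordinates $x=p/\vartheta_0^2$ and $y=q/\vartheta_0^{2\beta}$, and divide both measures by $\vartheta_0^{2a}$. They then lie on bounded arcs of the fixed curves $y=\varkappa u_jx^\beta$. In the parameter $z=\theta/\vartheta_0$, we have $x\to z^2/4$. On each curve, the rescaled $\mu_0$ converges weakly to a positive multiple of $\chi(z)z^{2a-1}dz$.

The rescaled $\nu_0$ is a Riemann sum for this measure, with mesh $\pi/(\Omega_1\vartheta_0)\to0$. Its nodes stay at least $1/J$ of a mesh away from zero, so its mass on $z\le z_0$ is $O(z_0^{2a})+o(1)$. It therefore has the same limit, even if $z^{2a-1}$ is unbounded.

The limit charges arcs of at least $s+1$ distinct curves over a common interval of $x$. Hence no nonzero element of $\mathcal P_{K,s}$ vanishes on its support. The Gram matrices of the rescaled $\nu_0$ on this fixed space thus converge to a positive definite matrix. For large $n$, the equations

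$$
\int SR\,d\nu_0=\int S\,d(\mu_0-\nu_0)\qquad\text{for all }S\in\mathcal P_{K,s}
$$

have a solution $R\in\mathcal P_{K,s}$ whose coefficients in $(x,y)$ tend to zero. So $\tilde\nu_0=(1+R)\nu_0$ is a nonnegative measure on the graph that agrees with $\mu_0$ on $\mathcal P_{K,s}$.

Return to the original coordinates, where both measures have mass at most one and are supported on $p\le\vartheta_0^2$. Markov's inequality gives $\|g_l^{(K+1)}\|\le(2n^2)^{K+1}$. On these supports, $\Phi$ therefore differs from its degree-$K$ Taylor polynomial in $p$ by $O((n\vartheta_0)^{2K+2})=o(n^{-D_0})$. Consequently,

$$
\int\Phi\,d\mu_0\ \ge\ \int\Phi\,d\tilde\nu_0-o(n^{-D_0})\ \ge\ -o(n^{-D_0}).
$$

Together with (20), this proves (14). ∎

### A.5 Proof of Theorem 3 (Quadratic Threshold)

We have $t\asymp p^\beta$ and $1-t\asymp(1-p)^\beta$. The conditional mean is at most $t$, and the conditional variance is at least $(1-\pi_0)t(1-t)/(\phi+1)$. Lemma 2 with $\zeta=0$ gives the lower bound. For the upper bound, monotonicity allows us to take $s=n^2$.

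**Removing the extreme levels.** The density in (5) is

$$
h_t(q)=D(t)\,q^{\phi t-1}(1-q)^{\phi(1-t)-1},\qquad D(t)\asymp t(1-t).
$$

Put $\epsilon=s^{-5-2\phi}$. Move the mass of $(0,\epsilon)$ to $0$, and that of $(1-\epsilon,1)$ to $1$. By Markov's inequality, this changes the integral of any polynomial $\psi$ of degree at most $s$ by $O(s^2\epsilon D(t)\|\psi\|)$.

We restore these integrals on $I=[1/(4s^2),\,1-1/(4s^2)]$. Markov's inequality also gives $\|\psi\|\le2\sup_I|\psi|$. The orthonormal Legendre polynomials $\psi_0,\dots,\psi_s$ of $I$ are therefore $O(\sqrt s)$ on $[0,1]$. Add to the density on $I$ the sum of the $\psi_i$, each multiplied by the deficit in its integral.

This correction is $O(s^4\epsilon D(t))$, whereas $h_t\ge(4s^2)^{-\phi}D(t)$ on $I$. For large $n$, it is at most $h_t/2$ in absolute value, uniformly in $t$. The modified kernel is thus nonnegative and has the same first $s$ moments.

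**The weight of each level.** The modified law is a mixture of measures on horizontal lines. Up to a factor depending only on the line and on $n$, their densities in $p$ are uniformly comparable to

$$
f\,t(1-t)\,e^{Rt}\quad(\epsilon\le q\le1-\epsilon),\qquad f\,(1-t)\,e^{Rt}\quad(q=0),\qquad f\,t\,e^{Rt}\quad(q=1).
$$

The values of $R$ are $\phi\operatorname{logit}q$, $\phi\log\epsilon$ and $-\phi\log\epsilon$, respectively. In each case $|R|\lesssim\log n$. The excess zeros add one more measure on $q=0$, with density proportional to $f(p)(1-p)^G$ and $R=0$.

Let $k=\lfloor\sqrt n\rfloor$. Since $t$ is Hölder continuous, Jackson's inequality gives a polynomial $\tilde t$ of degree at most $k$ with $\|t-\tilde t\|\lesssim k^{-\min\{\beta,1\}}$. The polynomial $E_R=(1+R\tilde t/k)^k$ has degree at most $n$, and $E_R=(1+o(1))e^{Rt}$ uniformly for $|R|\lesssim\log n$.

Each horizontal measure is therefore a nonnegative multiple of $E_R\,\tilde\rho\,d\theta$, where $\tilde\rho$ is within fixed constant factors of one of four fixed Jacobi weights.

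**The curve.** Let $T=\sin^2(\Omega\theta/2)$ with $\Omega=Mn$, for a large fixed integer $M$. Then

$$
|dT/dp|=\Omega\,\frac{|\sin\Omega\theta|}{\sin\theta}\le M^2n^2 .
$$

The curve takes every value in $[0,1]$ on each of the $\Omega$ consecutive cells of length $\pi/\Omega$.

Let $\Phi\in\mathcal P_{n,s}$ be nonnegative on its graph, and fix one of the horizontal measures, at level $q$. The cosine polynomial $g(\theta)=\Phi(p,q)E_R(p)$ has degree at most $2n$ and is nonnegative somewhere in every cell. Taylor expansion about $\theta$ bounds its negative part:

$$
g_-(\theta)\le\sum_{i\ge1}\frac{(\pi/\Omega)^i}{i!}\,|g^{(i)}(\theta)|.
$$

Iterating (12) yields

$$
\int_0^\pi g_-\tilde\rho\le C\,(e^{C/M}-1)\int_0^\pi|g|\tilde\rho .
$$

For large $M$, the factor on the right is at most $1/2$, so $\int_0^\pi g\tilde\rho\ge0$. Integrating over the horizontal measures proves (14). ∎

### A.6 Proof of Theorem 4 (Optimal Honest Slope Bounds)

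**The resolved degree.** The sequence

$$
\mathcal I(k)=-\log\lambda_k^2=\sum_{i=1}^k\log\frac{n+1+i}{n+1-i}
$$

is convex, with $\mathcal I(0)=0$ and $\mathcal I(n)=\log\binom{2n+1}n\le n\log4$. It satisfies $\mathcal I(k)\asymp k^2/n$, and $\mathcal I(k)\sim k^2/n$ for $1\ll k\ll n$. This gives the statements after (7). By convexity, $\mathcal I(k)/k$ is nondecreasing. Hence

$$
\lambda_k^2\ge m^{-x}\ \text{ if }k\le xN,\ 0<x<1;\qquad\lambda_k^2\le m^{-x}\ \text{ if }x(N+1)\le k\le n,\ x>1.\tag{21}
$$

**Count laws and moments.** Let $\sigma_l$ be the $p$-marginal of the signed measure $\binom slq^l(1-q)^{s-l}(\nu-\mu)$. The total variation norms of the $\sigma_l$ sum to at most $2$. By (13),

$$
(n+1)\,\|L_\nu-L_\mu\|_2^2=\sum_{l=0}^s\sum_{k=0}^n\lambda_k^2\Big(\int\ell_k\,d\sigma_l\Big)^2 .
$$

Each monomial in $q$ of degree at most $s$ has coefficients in $[0,1]$ in the binomial basis. Each $g$ with $\|g\|\le1$ has Legendre coefficients of Euclidean norm at most one. Cauchy–Schwarz therefore gives, for $k\le n$,

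$$
\Delta_k(\nu)\le\sqrt{(n+1)(s+1)}\;\lambda_k^{-1}\,\|L_\nu-L_\mu\|_2 .\tag{22}
$$

In the other direction, $\sum_{i\le n}\|\ell_i\|^2=(n+1)^2$ shows that

$$
\Delta_k(\nu)=0\quad\Longrightarrow\quad\|L_\nu-L_\mu\|_2^2\le4(n+1)\lambda_k^2 .\tag{23}
$$

**What $\hat\Lambda$ achieves.** Under $\mu$, all laws allowed in (6) simultaneously satisfy $\|L_\nu-L_\mu\|_2=O_P(m^{-1/2})$. Take $k=\lfloor xN\rfloor$ with $0<x<1$. By (21) and (22), they all satisfy

$$
\Delta_k(\nu)=O_P\big(\sqrt{ns}\;m^{-(1-x)/2}\big).
$$

For fixed $s$, this tends to zero for every $x<1$ when $\log m/\log n\to\infty$. It tends to zero for sufficiently small $x$ when $m\ge n^{1+\delta}$. By Lemma 1, for each $w<W_s$, every curve law with $k$ large and $\Delta_k$ small enough has slope at least $wk$. This proves (i) and its version under the weaker condition on $m$.

For (iii), take $x=1/2$ and $m\ge n^{4(3+2a+4\beta)}$. Then $\Delta_k(\nu)=O_P(n^{-2-2a-4\beta})$. Lemma 2 with $\zeta=0$ gives $\hat\Lambda\gtrsim N^2$ with probability tending to one.

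**What no honest bound can exceed.** Take $k=\min\{n,\lceil x(N+1)\rceil\}$ with $x>1$. Choose a curve law $\nu$ of slope $\Lambda^\star(k,s)+1$ that agrees with $\mu$ on $\mathcal P_{k,s}$. If $k=n$, the count laws coincide. Otherwise (21) and (23) apply. In both cases,

$$
\|L_\nu-L_\mu\|_2^2\le4(n+1)\,m^{-x}.\tag{24}
$$

Suppose $\mu$ is a tilt law with $\beta>1/2$. On a fixed event $\{|Z|\le z_0\}$ of positive probability, $Q(1-Q)\gtrsim\{P(1-P)\}^\beta$. Hence, for some fixed integer $D$ and all $l\le s$,

$$
f(p)\Pr(d=l\mid P=p)\gtrsim\{p(1-p)\}^{D}.
$$

A Beta integral shows that every cell of $L_\mu$ has mass at least of order $n!/(n+2D+1)!\asymp n^{-2D-1}$. By (24),

$$
m\,\chi^2(L_\nu\,\|\,L_\mu)\lesssim n^{2D+2}\,m^{1-x}.
$$

This tends to zero for every $x>1$ when $\log m/\log n\to\infty$, and for sufficiently large $x$ when $m\ge n^{1+\delta}$. The total variation distance between the two $m$-prompt distributions then tends to zero. Honesty under $\nu$ gives

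$$
\Pr_\mu\big(\tilde\Lambda>\Lambda^\star(k,s)+1\big)\le\alpha+o(1).\tag{25}
$$

Theorem 2 shows that $\Lambda^\star(k,s)\le(xW_s+o(1))N$, which proves (ii).

Finally, let $\mu$ be a Beta-kernel law and take $x=4$. Since $s\le n$, (24) gives $m\|L_\nu-L_\mu\|_1\lesssim n^{3/2}/m\to0$, so (25) holds again. For large $n$ we have $s\le n\le k^2$, and Theorem 3 gives $\Lambda^\star(k,s)\lesssim N^2$. This completes (iii). ∎
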